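# Arc-Transitive Graphical Models and the Hardness of Lifted Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted variational inference replaces the marginal polytope by a section with one coordinate for each orbit of the automorphism group. We show that even the greatest possible collapse of this kind does not make inference tractable. MAX-CUT is NP-hard to approximate within a constant factor on arc-transitive graphs, even when the group is part of the input. Hence, for binary pairwise models whose lifted graph is one node with one loop, it is NP-hard to approximate the MAP value, the log-partition function, the common node marginal, or the two-dimensional lifted polytope. For parity features on four variables we obtain the optimal bound: with one orbit of variables and one orbit of features, it is NP-hard to beat a random configuration. The main tool is a PCP theorem whose tests form a bounded number of orbits.

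## 1 Introduction

Bui, Huynh and Riedel [1] defined the automorphism group of a graphical model. They showed that variational inference can be restricted to a *lifted polytope*, whose dimension is at most the number of feature orbits, and expressed the hope that this smaller set is easier to optimize over. For several relaxations it is [1, 2]. Exact algorithms are also known whose cost is governed by the number of orbits of *configurations* [3, 4], but that number is usually exponential. This leaves open the question behind the framework. If a model has very few orbits of variables and features, can its true MAP value and marginals be computed, or at least approximated?

The hardness results that we know of do not settle this. Those for fixed relational models [5, 6] and translation-invariant lattices [7] concern a single model for each size. They use stronger assumptions than P ≠ NP, as one expects for unary inputs [8], and they give no constant gap in the normalized objective. Clique and coloring are NP-hard on circulants and other Cayley graphs [9, 10]. There, however, the instance is stored in the choice of an unbounded number of edge orbits, so the lifted model is itself large.

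We answer the question negatively, already for one node orbit and one arc orbit. To our knowledge, even exact MAX-CUT was not known to be NP-hard on edge-transitive graphs. We prove that the PCP theorem [11] holds on arc-transitive graphs, and that Håstad's optimal bound for parity constraints [12] holds with a single orbit of constraints.

The difficulty is to store an arbitrary instance in a structure of polynomial size whose constraints all look alike. We store it in the leading forms of polynomials, which translations do not change (Section 4). We then pass to binary variables while keeping the number of orbits bounded (Section 5), and merge these orbits into one (Section 6). All proofs are in Section 8.

## 2 Background on Orbits and Low-Degree Tests

A group acts *arc-transitively* on a graph $\mathcal G=(V,E)$ without isolated nodes if it is transitive on ordered pairs of adjacent nodes. It is then transitive on $V$ and on $E$. We write $\mathrm{cut}(\mathcal G)$ for the largest fraction of edges in a cut.

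Let $V_1\times\dots\times V_m$ be a product of affine spaces of positive dimension over $\mathbb F=\mathbb F_q$. We call the factors *blocks*. For $e\in\mathbb N^m$, let $\mathrm{Poly}(e)$ be the space of polynomials of degree at most $e_i$ in block $i$. An *$i$-line* is a line along which only block $i$ varies. Distance always means relative Hamming distance.

Besides the Schwartz–Zippel lemma, we use the following published results.

* **(F1)** [13, Theorem 7] There is a constant $C$ such that the following holds for $q\ge CD$. If the restrictions of $f:\mathbb F^N\to\mathbb F$ to lines have average distance $\delta\le1/16$ from degree at most $D$, then $f$ is within $2\delta$ of a polynomial of total degree at most $D$.
* **(F2)** [14], in the multivariate form stated in [15, Theorem 1.2]. For all $m$ and $\eta>0$ there is $\delta>0$ such that the following holds for $D/q\le\delta$. If the restrictions of $f:\mathbb F^m\to\mathbb F$ to axis-parallel lines have average distance at most $\delta$ from degree at most $D$, then $f$ is within $\eta$ of a polynomial of degree at most $D$ in each variable.
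* **(F3)** [16] Let $S\subseteq\mathbb F$ and $\zeta(X)=\prod_{s\in S}(X-s)$. A polynomial $\Psi$ vanishing on $S^N$ equals $\sum_i\zeta(x_i)g_i$ for some $g_i$ with $\deg g_i\le\deg\Psi$.
* **(F4)** [17] Every Boolean relation is an existentially quantified conjunction of constraints "exactly one of $x,y,z$ is true", with repeated variables allowed.
* **(F5)** [18] If a two-player game has value at most $1-\delta$, the value of its $R$-fold parallel repetition tends to zero with $R$, at a rate depending only on $\delta$ and the number of answers.

## 3 Hardness of Inference with a Single Orbit

### 3.1 Pairwise Models

Let $\mathcal G$ be arc-transitive. Consider the exponential family on $\{0,1\}^V$ with tied parameters
$$\mathcal F(x\mid\theta)=\exp\Big(\theta_1\sum_{v\in V}x_v+\theta_2\sum_{\{u,v\}\in E}x_ux_v-A(\theta)\Big).$$
Let $\mu_1(x)$ and $\mu_2(x)$ be the averages of the node features and of the edge features. By [1, Section 4.2], the lifted polytope is the polygon
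$$\mathcal M_\varphi=\mathrm{conv}\{(\mu_1(x),\mu_2(x)) : x\in\{0,1\}^V\}.$$

**Theorem 3.1.** *There are a constant $\varepsilon_0>0$ and a deterministic polynomial-time algorithm that maps each graph $H$ to a simple graph $\mathcal G$, together with generators of an arc-transitive group of automorphisms of $\mathcal G$, such that:*

1. *if $H$ is 3-colorable, then $\mathrm{cut}(\mathcal G)=2/3$;*
2. *otherwise, $\mathrm{cut}(\mathcal G)\le2/3-\varepsilon_0$.*

**Corollary 3.2.** *For some $\varepsilon>0$, each of the following tasks is NP-hard for the models above, even when generators of the group are given:*

1. *approximating the MAP value $\max_x\,(\theta_1|V|\mu_1(x)+\theta_2|E|\mu_2(x))$ within a factor $1+\varepsilon$;*
2. *approximating $A(\theta)$ within a factor $1+\varepsilon$;*
3. *computing a polygon within Hausdorff distance $\varepsilon$ of $\mathcal M_\varphi$;*
4. *approximating the common marginal $\Pr[x_v=1]$ within additive error $\varepsilon$ (under Turing reductions).*

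*Remark.* Time is measured in the size of the ground model, so grounding does not help. Unless P = NP, every outer bound over which one can optimize in polynomial time errs by a constant on some of these polygons. This includes the lifted cycle polytope and every fixed level of the lifted Sherali–Adams hierarchy.

### 3.2 Beyond Pairwise Models

A *parity feature* indicates that four given distinct binary variables have odd sum. A random configuration satisfies half of any set of such features in expectation.

**Theorem 3.3.** *For every $\varepsilon>0$ it is NP-hard to distinguish sets of parity features of which a fraction at least $1-\varepsilon$ can be satisfied from those of which at most $1/2+\varepsilon$ can. This holds even when generators are given for a group of automorphisms that is transitive on the variables and on the features.*

## 4 Storing an Instance in a Bounded Number of Orbits

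### 4.1 Symmetric Constraint Systems

**Definition 4.1.** A *system* has variables $v$, each with an $\mathbb F_2$-vector space $L_v$ of labels, and an indexed family of constraints partitioned into *classes*. A constraint is a tuple of variables together with a relation on their labels.

An *automorphism* $g$ permutes the variables, permutes each class, and provides affine bijections $L_v\to L_{g(v)}$. It must carry the tuple and relation of each constraint to those of its image. In a *Boolean system* every $L_v$ is $\mathbb F_2$, and automorphisms must act as the identity on labels.

A system is *symmetric* if it comes with generators of a group of automorphisms that is transitive on each class. It is *$\delta$-unsatisfiable* if every assignment violates at least a fraction $\delta$ of some class.

A *gap reduction* is a deterministic polynomial-time map from graphs $H$ to symmetric systems with bounded arity and a bounded number of classes. It must send 3-colorable graphs to satisfiable systems and all other graphs to $\delta$-unsatisfiable systems, for a constant $\delta>0$. Throughout, $n$ is the number of nodes of $H$. By adding isolated nodes we may assume that $n$ exceeds any given constant.

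**Theorem 4.2.** *There is a gap reduction to systems of arity at most 3, with labels of dimension $O((\log n)^{1/20})$, in which each relation is the common zero set of $\mathbb F_2$-polynomials of degree at most 4.*

The rest of this section describes the reduction.

### 4.2 A Single Polynomial Identity

We begin with a standard arithmetization, in the style of [19], and pack it into one identity with five unknowns.

Let $h=\lceil\log_2n\rceil$, and let $k$ be least with $h^k>n$, so that $k\le h$. Put $d=6h^2$, and let $q$ be the least power of 4 with $q\ge h^3$. Then $q^{k+1}=n^{O(1)}$ and $d/q\to0$. Fix $S\subset\mathbb F$ of size $h$. Identify the nodes of $H$ with points of $S^k$, and let $*$ be an unused point.

Write $x=(x_1,\dots,x_k)$ and $x'=(x_{k+1},\dots,x_{2k})$. Let $C_0,C_1,C_2$ be the polynomials in $(x,x')$ of individual degree below $h$ that, on $S^{2k}$, are the indicators of the following sets: the pairs $(v,*)$, the pairs $(v,v)$, and the adjacent pairs $(u,v)$. Here $u,v$ range over the nodes.

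With one more variable $\tau$, put $Z=\sum_{i=1}^{2k}\zeta(x_i)\tau^{2k-i}$ and
$$\Psi=C_0(f_1^3+1)+C_1(f_1+f_2)+C_2(f_1^2+f_1f_2+f_2^2).$$
The identity is
$$Zf_3+f_4+\tau^{2k}\Psi+\tau^{2k+1}f_5=0.\tag{4.1}$$
The unknown polynomials have the following degree bounds in the blocks $(x,x',\tau)$:
$$f_1:(d,0,0),\qquad f_2:(0,d,0),\qquad f_3,f_5:(d,d,d),\qquad f_4:(d,d,2k-1).$$

**Proposition 4.3.** *$H$ is 3-colorable if and only if (4.1) has a solution within these bounds.*

Expand (4.1) as $\sum_{s=1}^{10}\beta_sM_s(f_1,\dots,f_5)=0$. The $M_s$ are fixed monomials of degree at most 3, and each known coefficient $\beta_s$ lies in $\mathrm{Poly}(d,d,d)$. The bound of $M_s$ is the sum of the bounds of its factors. We give $\beta_s$ the bound $(4d,4d,4d)$ minus the bound of $M_s$. Each entry of this bound is at least $d$.

### 4.3 Leading Forms

The *leading form* of $f\in\mathrm{Poly}(e)$ is its part of degree exactly $e_i$ in block $i$ for every $i$; it may be zero. Taking leading forms is linear, is multiplicative when bounds are added, and is unaffected by translations. To obtain invariance under many linear maps as well, we use determinants.

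Fix $c=50$, $a=c+1$ and $m=3a$. Let $\mathbb K$ be the field with $q^{k+1}$ elements, identified with $\mathbb F^{k+1}$ by a basis. Let $\Omega$ be the space of triples $z=(z^1,z^2,z^3)$ of $a\times a$ matrices over $\mathbb K$. We regard $\Omega$ as an $\mathbb F$-space whose $m$ blocks are the columns. The group
$$Q=\{z\mapsto(Nz^1,Nz^2,Nz^3)+b\ :\ N\in SL_a(\mathbb K),\ b\in\Omega\}$$
acts on it. Both $\Omega$ and $Q$ have size $n^{O(1)}$. We read a bound $(e_1,e_2,e_3)$ on $\Omega$ by giving each column of $z^i$ the bound $e_i$.

Let $\beta(x,x',\tau)$ have bound $e$. Homogenize it to a form $\tilde\beta(\xi,\xi',\xi'')$ on $(\mathbb F^{k+1})^3$ of degrees exactly $e$, by setting $x_i=\xi_i/\xi_0$, $x_{k+i}=\xi'_i/\xi'_0$ and $\tau=\xi''_1/\xi''_0$. Define
$$\beta^\sharp(z)=\tilde\beta(\det z^1,\det z^2,\det z^3).$$
Each $\mathbb F$-coordinate of a determinant is multilinear in the columns. Hence $\beta^\sharp$ lies in $\mathrm{Poly}(e)$ and equals its own leading form.

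We introduce a bounded number of unknown functions $\Omega\to\mathbb F$, called *tables*:

* $F_1,\dots,F_5$, with the bounds of $f_1,\dots,f_5$;
* $P_s$ for $s\le10$, with the bound of $\beta_s$;
* $Y_{s,i}$ for $s\le10$ and $i\le m$, with the bound of $P_s$ lowered by one in block $i$.

At every point of $\Omega$ they must satisfy
$$\sum_sP_s\,M_s(F_1,\dots,F_5)=0,\qquad P_s+\sum_iY_{s,i}=\beta_s^\sharp\quad(s\le10).\tag{4.2}$$

**Proposition 4.4.**

1. *$H$ is 3-colorable if and only if (4.2) has a polynomial solution within the bounds.*
2. *For each $g\in Q$ there are polynomials $u_{s,i}$, within the bounds of $Y_{s,i}$, such that $\beta_s^\sharp\circ g^{-1}+\beta_s^\sharp=\sum_iu_{s,i}$.*

Thus the tables $Y_{s,i}$ can absorb the effect of $Q$ on the right-hand sides. Twists move through the Cai–Fürer–Immerman construction [20] in a similar way.

### 4.4 A Symmetric Degree Test with Short Labels

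It remains to test the degree bounds. They must be tested exactly, since $Y_{s,i}$ and $P_s$ differ by one in degree.

**Proposition 4.5.** *For all $m$ and $\eta>0$ there is $\delta>0$ with the following property. Let $f:V_1\times\dots\times V_m\to\mathbb F$ and $1+\sum_ie_i\le\delta q$. Suppose that for each $i$ the restrictions of $f$ to $i$-lines have average distance at most $\delta$ from degree at most $e_i$. Then $f$ is within $\eta$ of $\mathrm{Poly}(e)$.*

A polynomial of degree $d$ on a line is too long to serve as a label. A known remedy treats $X,X^r,X^{r^2},\dots$ as separate variables [21]; see [22] for a recent use of such an encoding in proving the PCP theorem. We need a version that commutes with affine maps, and the Frobenius map provides one. Tests that form a single orbit of an affine group were studied in [23].

Let $r$ be the least power of 2 with $r^c\ge4d$. For an affine $\mathbb F$-space $W$ of dimension $c$, let $W^{[s]}$ be $W$ with the twisted scalar multiplication $t*b=t^{1/r^s}b$. The affine functions on $W^{[s]}$ are exactly the $r^s$-th powers of the affine functions on $W$. Put
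$$\hat W=W^{[0]}\times\dots\times W^{[c-1]},\qquad\hat z=(z,\dots,z)\quad(z\in W).$$
Every affine bijection $W\to W'$ induces an affine bijection $\hat W\to\hat W'$.

**Proposition 4.6.** *For each integer $0\le e\le r^c$ there are digits $0\le e_0,\dots,e_{c-1}\le(c+2)r$ such that the functions $z\mapsto p(\hat z)$, for $p\in\mathrm{Poly}(e_0,\dots,e_{c-1})$ on $\hat W$, are exactly the polynomials of degree at most $e$ on $W$.*

An *$i$-flat* is a set $z+\mathrm{span}_{\mathbb F}(b_1,\dots,b_c)\subset\Omega$, where $b_1,\dots,b_c$ lie in block $i$ and are independent over $\mathbb K$.

We can now define the system. It has a variable for each $z\in\Omega$, whose label lists the values of all tables at $z$. Next, take a table $f$, a block $i$ and an $i$-flat $W$, and let $e_s$ be the digits of the bound of $f$ in block $i$. For each such triple there are further variables:

* one for each $v=(v_0,\dots,v_{c-1})\in\hat W$, labeled by an element of $\mathbb F$;
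* one for each $s$-line $\lambda\subset\hat W$, labeled by a polynomial function on $\lambda$ of degree at most $e_s$;
* one for each pair $(z,\lambda)$, where $z\in W$ and $\lambda$ is a line through $\hat z$, labeled by a polynomial function on $\lambda$ of degree at most $\sum_se_s$.

There are three kinds of constraints.

* **(C1)** The label of $z$ satisfies (4.2). These constraints form one class.
* **(C2)** Let $\lambda$ be an $s$-line with direction $b$, let $v\in\lambda$, and suppose that $v_1-v_0,\dots,v_{c-1}-v_0,b$ are independent. The label of $\lambda$, evaluated at $v$, equals the label of $v$. There is one class for each $(f,i,s)$.
* **(C3)** Suppose that $v_0-z,\dots,v_{c-1}-z$ are independent, and let $\lambda$ join $\hat z$ to $v$. The label of $(z,\lambda)$ agrees at $v$ with the label of $v$, and at $\hat z$ with the entry $f(z)$ of the label of $z$. There is one class for each $(f,i)$.

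## 5 From Short Labels to Binary Variables

**Theorem 5.1.** *There is a gap reduction to Boolean systems.*

We compose with the Hadamard-based verifier of [11]. Used as it stands, that verifier creates many orbits, because different coin tosses give inequivalent tests. We therefore append dummy bits $w$ to the labels and replace each coin by an affine function of $w$. Almost all outcomes then become equivalent under the affine group acting on $w$.

We also replace the linearity test by the following form of the usual Fourier argument. Consider tests that query *linear oracles* $\alpha:\Lambda_\alpha\to\mathbb F_2$, each test querying each oracle at most once. Their *Boolean version* has a variable $X_\alpha(b)$ for each oracle $\alpha$ and each $b\in\Lambda_\alpha$. It replaces each query $\alpha(p)$ by $X_\alpha(b)+X_\alpha(b+p)$, with an independent uniform *base point* $b$ for each query.

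**Proposition 5.2.**

1. *For every assignment to the Boolean version, there is a distribution on linear oracles under which every test has the same acceptance probability. Conversely, linear oracles are reproduced by the assignment $X_\alpha=\alpha$.*
2. *Translating the index $b$ of a single table $X_\alpha$ is an automorphism of the Boolean version. These translations act transitively on the choices of base points for each test.*

## 6 From a Bounded Number of Orbits to One

A $\pm1$ assignment *balances* a quadruple if its four values sum to zero.

**Theorem 6.1.** *There are $\delta>0$ and a polynomial-time map from graphs $H$ to sets $\mathcal T$ of ordered quadruples of distinct elements, closed under reordering and given with generators of a permutation group transitive on $\mathcal T$, such that:*

1. *if $H$ is 3-colorable, some assignment balances all of $\mathcal T$;*
2. *otherwise, every assignment leaves at least a fraction $\delta$ of $\mathcal T$ unbalanced.*

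The new variables are words over the old ones, and each new constraint lists old constraints from every orbit, in arbitrary order. Words with prescribed letter counts also appear in the hardness reductions of [24]. We show that a bounded set of new constraints forces an assignment to read a single position of the word. Averaging over the group, as in the no-homomorphism lemma [25], turns this exact statement into a gap.

## 7 Conclusion

The number of variable and feature orbits bounds the dimension of the lifted variational problem, but it does not bound its difficulty. With a single orbit, pairwise inference has no approximation scheme unless P = NP, and parity models are as hard to approximate as they are without symmetry. A tractability theorem for lifted inference must therefore use more about the model or the group than this count.

Our $\varepsilon_0$ is very small, the exponent of the reduction is very large, and the graphs have unbounded degree. We leave open whether Theorem 3.1 holds for bounded degree, and whether the Goemans–Williamson ratio [26] can be improved on arc-transitive graphs.

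## 8 Proofs

We take the statements in order of dependence. In the proofs of Proposition 4.5 and Theorem 4.2, $o(1)$ denotes a quantity that tends to zero uniformly as $\delta$ and the ratio of the degrees to $q$ tend to zero.

**Proof of Proposition 4.3.** Since $q$ is a power of 4, $\mathbb F$ has three cube roots of unity. Two such roots $y,y'$ satisfy $y^2+yy'+y'^2=0$ exactly when $y\ne y'$. The $C_i$ have disjoint supports on $S^{2k}$. So $\Psi$ vanishes on $S^{2k}$ exactly when $f_1$ and $f_2$ agree on the nodes and color $H$ properly by cube roots of unity.

Suppose that (4.1) holds, and write $f_3=\sum_ig_i\tau^i$. The coefficient of $\tau^{2k}$ gives $\Psi=\sum_{i=1}^{2k}\zeta(x_i)g_i$. Thus $\Psi$ vanishes on $S^{2k}$.

Conversely, interpolate a coloring by $f_1,f_2$ of degree at most $kh$. Then $\deg\Psi\le5h^2$. Take $g_i$ from (F3) and put $f_3=\sum_{i=1}^{2k}g_i\tau^i$. The coefficient of $\tau^{2k}$ in $Zf_3$ is $\Psi$. The terms of lower and of higher degree in $\tau$ define $f_4$ and $f_5$, which satisfy their bounds. ∎

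**Proof of Proposition 4.4.** All total degrees involved are at most $4dm<q$, so identities of functions are identities of polynomials.

Part (1). The operation $\sharp$ is additive and multiplicative. Hence a solution of (4.1) gives the solution $F_i=f_i^\sharp$, $P_s=\beta_s^\sharp$, $Y_{s,i}=0$.

Conversely, take a solution of (4.2). Relative to the bound of $P_s$, each $Y_{s,i}$ has leading form zero. So $P_s$ has leading form $\beta_s^\sharp$. Taking leading forms in the first equation gives
$$\sum_s\beta_s^\sharp M_s(\bar F_1,\dots,\bar F_5)=0,$$
where $\bar F_i$ is the leading form of $F_i$. For $z^1,z^2,z^3$ substitute the matrices $\mathrm{diag}(\xi,1,\dots,1)$ with $\xi=(1,x)$, $(1,x')$ and $(1,\tau,0,\dots,0)$ respectively. This turns $\beta_s^\sharp$ into $\beta_s$. Only one column of each matrix varies, so it turns $\bar F_i$ into a polynomial within the bound of $f_i$. Now apply Proposition 4.3.

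Part (2). The group $SL_a(\mathbb K)$ preserves the three determinants. So $\beta_s^\sharp\circ g^{-1}$ is a translate of $\beta_s^\sharp$ and has the same leading form. In characteristic 2, every monomial of their sum therefore falls below the bound in some block $i$. Assign that monomial to $u_{s,i}$. ∎

**Proof of Proposition 4.5.** Put $D=1+\sum_ie_i$. Choose a uniform point $z$ and a uniform nonzero direction $b_i$ in each block, and consider the box $\{z+\sum_it_ib_i\}\cong\mathbb F^m$. A random line along axis $i$ of this box is a uniform $i$-line. By Markov's inequality and (F2), the restriction of $f$ to the box has expected distance $o(1)$ from total degree at most $mD$.

Now take a random line in the box along which all $m$ coordinates vary. It is uniform among the lines of the whole space along which all blocks vary, and these are all but a fraction $m/q$ of all lines. By (F1), $f$ is within $o(1)$ of a polynomial $f^*$ of total degree at most $mD$. In particular, on $i$-lines $f^*$ has average distance $o(1)$ from degree at most $e_i$.

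Suppose that $f^*$ has degree $e'>e_i$ in block $i$. For $b$ in that block, the coefficient of $t^{e'}$ in $f^*(z+tb)$ is a nonzero polynomial in $(z,b)$ of degree at most $mD$. So $f^*$ has degree exactly $e'$ on a fraction $1-o(1)$ of the $i$-lines. On each of these it has distance at least $1-mD/q$ from degree at most $e_i$, a contradiction. ∎

**Proof of Proposition 4.6.** If $e\le(c+2)r$, put $e_0=e$ and let the later digits be zero. Otherwise choose $e_0\equiv e\pmod r$ with $(c+1)r<e_0\le(c+2)r$, and continue with $(e-e_0)/r$. This ends within $c$ steps, and $\sum_se_sr^s=e$. Affine functions on $W^{[s]}$ have degree at most $r^s$ on $W$. Hence each $p(\hat z)$ has degree at most $e$.

Conversely, regard a monomial of degree at most $e$ on $W$ as a monomial of degree exactly $e$ in $c+1$ symbols, the extra symbol standing for 1. Suppose that $e>(c+2)r$, and reduce each exponent modulo $r$. The sum of the residues is less than $e_0$ and congruent to $e_0$ modulo $r$. Since $e\ge e_0$, we can raise the residues by multiples of $r$, without exceeding the original exponents, until they sum to $e_0$.

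This writes the monomial as $m_0(m')^r$ with $\deg m_0=e_0$. Continuing with $m'$, we write it as $\prod_sm_s^{r^s}$ with $\deg m_s=e_s$. Then $p(v)=\prod_sm_s(v_s)^{r^s}$ lies in $\mathrm{Poly}(e_0,\dots,e_{c-1})$, and $p(\hat z)$ is the given monomial. ∎

**Proof of Theorem 4.2.** *Size.* The system of Section 4.4 has size $|\Omega|^{O(1)}=n^{O(1)}$. Its labels have dimension $O(r\log q)=O((\log n)^{1/25}\log\log n)$. Constraints (C2) and (C3) are linear, and (C1) has degree at most 4 over $\mathbb F$, hence over $\mathbb F_2$.

*Completeness.* Take any tables within their bounds. For each table and flat, choose a polynomial on $\hat W$ by Proposition 4.6, and label points and lines by its restrictions. Call the resulting assignment an *encoding* of the tables. It satisfies (C2) and (C3). If the tables solve (4.2), it also satisfies (C1).

*Symmetry.* Let $g\in Q$. First transport all variables and labels by $g$. This preserves (C2) and (C3), and in (C1) it replaces $\beta_s^\sharp$ by $\beta_s^\sharp\circ g^{-1}$.

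Then add to the labels an encoding of the tables $Y_{s,i}=u_{s,i}$, $P_s=0$, $F_i=0$, with $u_{s,i}$ from Proposition 4.4. Constraints (C2) and (C3) are homogeneous linear equations satisfied by this encoding, so they are preserved. The first equation of (4.2) does not involve the $Y_{s,i}$, and the other equations regain their original right-hand sides. Thus $g$ lifts to an automorphism, computable in polynomial time. We take one lift of each $g$ as our generators.

Since $a>c$, the group $Q$ is transitive on *frames* $(z;b_1,\dots,b_c)$ in which the $b_j$ lie in block $i$ and are independent over $\mathbb K$. Every $\mathbb F$-basis of the direction space of an $i$-flat is independent over $\mathbb K$. Within its class, a constraint (C2) is determined by the frame $(v_0;v_1-v_0,\dots,v_{c-1}-v_0,b)$, and a constraint (C3) by the frame $(z;v_0-z,\dots,v_{c-1}-z)$. Translations are transitive on (C1). So each class is an orbit.

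*Soundness.* Suppose that an assignment violates less than a fraction $\delta$ of each class. Fix a table $f$ and a block $i$. The independence conditions in (C2) and (C3) exclude only a fraction $O(1/q)$ of the choices. By (C2), Markov's inequality and Proposition 4.5, we can choose $p_W\in\mathrm{Poly}(e_0,\dots,e_{c-1})$ for each $i$-flat $W$ so that the point labels on $\hat W$ have distance $o(1)$ from $p_W$, on average over $W$.

In a random constraint (C3), the label of $(z,\lambda)$ therefore agrees with $p_W$ at $v$ with probability $1-o(1)$. Given $W$, $z$ and $\lambda$, the point $v$ is uniform on $\lambda\setminus\{\hat z\}$. Distinct polynomials of degree at most $\sum_se_s$ agree on a fraction $o(1)$ of these points. So with probability $1-o(1)$ the label equals $p_W|_\lambda$ and the constraint holds, which gives $f(z)=p_W(\hat z)$.

By Proposition 4.6, $f|_W$ has average distance $o(1)$ from the degree prescribed for block $i$. A random line in a random $i$-flat is a uniform $i$-line, because $Q$ is transitive on $i$-lines. This holds for every $i$. By Proposition 4.5, each table is therefore within $o(1)$ of a polynomial that satisfies its bound.

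These polynomials satisfy (4.2) on a fraction $1-o(1)$ of $\Omega$. For a small constant $\delta$ and large $n$, the Schwartz–Zippel lemma shows that they satisfy it identically. By Proposition 4.4, $H$ is 3-colorable. ∎

**Proof of Proposition 5.2.** Let $X$ be one table, and let $\hat X(\alpha)$ be the Fourier coefficients of $(-1)^X$, indexed by linear functionals. Their squares sum to 1, and
$$\mathbb E_b(-1)^{X(b)+X(b+p)}=\sum_\alpha\hat X(\alpha)^2(-1)^{\alpha(p)}.$$
Draw each oracle independently with probabilities $\hat X(\alpha)^2$. Each answer then has the same distribution in both versions. The answers within one test are independent in both versions, since they come from distinct oracles. The converse is immediate, and this proves part (1).

Translating one table shifts the base point of every query to that table and changes nothing else. The queries of a test go to distinct tables, so their base points can be shifted independently. This proves part (2). ∎

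**Proof of Theorem 5.1.** Start from Theorem 4.2, with $\omega$ classes, gap $\delta$ and group $\mathbb G$. For a constraint $e$, let $L_e$ be the product of the label spaces of its variables. Let $L\ge1$ bound the dimensions of the $L_e$. Put $t=(L+1)^4+10$, and let $C$ be the space of affine functions of $w\in\mathbb F_2^t$.

For a variable or constraint $u$, let $A_u$ be the space of affine functions on $L_u$. Put $B_u=A_u\otimes C$, viewed as a space of functions on $L_u\times\mathbb F_2^t$. For a variable $v$ of $e$ we have $B_v\subseteq B_e$. Let $\Lambda_e$ be the span of the products of four elements of $B_e$. Let $I_e$ be the space of functions of degree at most 4 on $L_e$ that vanish on the relation of $e$. Then $\Lambda_e$ contains both $B_e$ and $I_e\otimes C$.

Introduce linear oracles $\alpha_v$ on $B_v$, $\alpha_e$ on $\Lambda_e$, and $\alpha_{e,1},\dots,\alpha_{e,4}$ on $B_e$. The tests for $e$ are:

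* (a) $\alpha_e(1)=1$;
* (b) $\alpha_e(p_1p_2p_3p_4)=\prod_i\alpha_{e,i}(p_i)$, for $(p_1,\dots,p_4)\in B_e^4$;
* (c) $\alpha_e(p)=0$, for $p\in I_e\otimes C$;
* (d) $\alpha_e(p)=\alpha_v(p)$, for $p\in B_v$, with one such test for each variable $v$ of $e$.

In (b)–(d), the choice is an element of $E\otimes C$, where $E$ is $A_e^4$, $I_e$ or $A_v$. In each case $\dim E\le t-10$. In a basis of $E$, the choice is a list of affine functions of $w$. Call it *generic* if their linear parts are independent. This does not depend on the basis, and it fails with probability at most $2^{-10}$.

We keep only the generic choices and pass to the Boolean version. There is one new class for each old class and each of the at most six tests. Since $\dim\Lambda_e=O(L^{20})=O(\log n)$, the construction takes polynomial time.

*Symmetry.* The label maps of $\mathbb G$ are affine. So $\mathbb G$ transports all the spaces above and acts on the new Boolean variables by permutations. It is transitive on each old class. The affine group of $\mathbb F_2^t$ acts on all oracles at once, and it is transitive on the generic elements of each $E\otimes C$. Together with the translations of Proposition 5.2, these groups act transitively on each new class.

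*Completeness.* Let each oracle evaluate its argument at the satisfying labels and at $w=0$.

*Soundness.* Suppose that an assignment violates less than a fraction $\delta/(120\omega)$ of each new class. By Proposition 5.2, there are linear oracles whose failure rates, summed over the new classes, total less than $\delta/20$. Call $e$ *good* if each of its tests fails on less than $1/20$ of the generic choices. In each old class, more than a fraction $1-\delta$ of the constraints are good.

Each test is an equation of degree at most 4 in its random choice. So it either holds identically or fails with probability at least $1/16$. Since $1/20+2^{-10}<1/16$, all tests of a good $e$ hold identically.

For each variable $v$, define $\ell_v\in L_v$ by applying $\alpha_v$ to the coordinate functions. Now let $e$ be good, and define $(\ell_e,w_e)$ from $\alpha_e$ in the same way. Setting arguments equal to 1 in (b) and using (a) gives first $\alpha_{e,i}(1)=1$ and then $\alpha_{e,i}=\alpha_e$ on $B_e$.

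By linearity and (a), $\alpha_e$ agrees with evaluation at $(\ell_e,w_e)$ on $A_e$ and on $C$. By (b), it does so on $B_e$, and then on $\Lambda_e$. By (c), $\ell_e$ lies in the relation of $e$. By (d), its components are the labels $\ell_v$. Thus the assignment $(\ell_v)$ satisfies every good constraint, and $H$ is 3-colorable. ∎

**Proof of Theorem 6.1.** *Step 1: quadruples.* Start from Theorem 5.1, with group $\mathbb G$, and discard unused variables. Add a variable $o$ fixed by $\mathbb G$. Read $+1$ as true. Negating an assignment preserves balance, so we may assume that $o$ is true. Then $(x,y,z,o)$ is balanced exactly when precisely one of $x,y,z$ is true. By (F4), we can replace each constraint by a bounded number of quadruples with private auxiliary variables. We use the same gadget throughout each class.

Give every variable $x$, including $o$, a twin $\bar x$, with $\bar{\bar x}=x$. Add all quadruples $(x,\bar x,o,\bar o)$, and close under reordering. Let $U$ be the resulting set of variables and $\mathcal Q$ the set of quadruples.

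The group $\mathbb G$ acts on $U$, commutes with taking twins, and has a bounded number $\omega$ of orbits on $\mathcal Q$. If $H$ is 3-colorable, some assignment balances all of $\mathcal Q$. Otherwise every assignment leaves at least a constant fraction $\delta_1\in(0,1]$ of some orbit unbalanced.

*Step 2: words and tableaux.* Put $N=4\omega$. A *tableau* is a $4\times N$ array whose columns lie in $\mathcal Q$, with exactly four columns from each orbit. The number $n_O$ of entries that a row takes from an orbit $O\subseteq U$ does not depend on the tableau. Since $\mathcal Q$ is closed under reordering, it does not depend on the row either. Also $n_O\ge4$. A *word* is a sequence in $U^N$ with these counts.

Let $\mathcal T$ be the set of tableaux, each viewed as a quadruple of words. It has polynomial size and is closed under reordering. The group $\Gamma=\mathbb G^N\rtimes\mathbb S_N$ acts on words and is transitive on $\mathcal T$. Each reordering of $(o,\bar o,o,\bar o)$ is an orbit by itself and so occurs in every tableau. Hence the four rows are distinct.

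We will use the following *completion property*. Take a word $y$, and at up to four positions $p$ prescribe a quadruple in $\mathcal Q$ with first entry $y_p$. Then some tableau has first row $y$ and these columns. Indeed, the counts $n_O$ allow us to match the remaining positions with the remaining column orbits, so that the first entries lie in the correct orbits of $U$. Then $\mathbb G$ supplies a column with the required first entry.

If $\rho$ balances all of $\mathcal Q$, then $y\mapsto\rho(y_1)$ balances all of $\mathcal T$. This proves part (1).

*Step 3: local rigidity.* Fix a set $R_0\subseteq U$ of bounded size that is closed under twins and contains a quadruple from each orbit.

*Claim.* Let $R\supseteq R_0$ be closed under twins. There is a set $\mathcal T(R)\subseteq\mathcal T$, of size bounded in terms of $|R|$ and $\omega$, with the following property. If $\sigma$ balances $\mathcal T(R)$, then there are a position $p$ and a nonconstant $\rho:R\to\{\pm1\}$ such that $\sigma(y)=\rho(y_p)$ for all words over $R$, and $\rho$ balances every quadruple of $\mathcal Q$ inside $R$.

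Let $\mathcal T(R)$ consist of all tableaux over $R$, together with the following ones. Take disjoint pairs of positions $J,J'$ and a word $y$ over $R$. Let $y^J$ and $y^{J'}$ be words over $R$ that differ from $y$ only in $J$ and only in $J'$. Let $y^{JJ'}$ combine the two changes.

Complete $y$ to one tableau with columns $(y_p,\bar y_p,o,\bar o)$ for $p\in J$ and $(y_p,o,\bar y_p,\bar o)$ for $p\in J'$. Rebuild these four columns in the same way from each of $y^J$, $y^{J'}$ and $y^{JJ'}$. The results are again tableaux, because the orbit of such a column is determined by its pattern and the orbit of its first entry. Include all four tableaux.

Among these four, row 2 depends only on the change in $J$, row 3 depends only on the change in $J'$, and row 4 is constant. The alternating sum of the four balance equations is therefore
$$\sigma(y)-\sigma(y^J)-\sigma(y^{J'})+\sigma(y^{JJ'})=0.\tag{8.1}$$

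Any two words over $R$ that agree on $J$ are connected by transpositions, and by replacements of one entry within its orbit, all outside $J$. By (8.1), the effect on $\sigma$ of a change in $J$ thus depends only on the old and new entries in $J$. Call $J$ *active* if some such effect is nonzero.

Two disjoint pairs cannot both be active. Otherwise choose in each a change with effect $+2$, reversing it if necessary. Since $n_O\ge4$, some word over $R$ has the four required old entries. Making both changes would raise $\sigma$ by 4, which is impossible.

Let $\{p,p'\}$ be an active pair, or any pair if none is active. Changes outside it have no effect, so $\sigma(y)=\kappa(y_p,y_{p'})$ for some $\kappa:R^2\to\{\pm1\}$. Any two quadruples of $\mathcal Q$ inside $R$ occur as columns $p$ and $p'$ of some tableau over $R$. Taking $(x,\bar x,o,\bar o)$ and $(x',o,\bar x',\bar o)$ gives
$$\kappa(x,x')=-\kappa(\bar x,o)-\kappa(o,\bar x')-\kappa(\bar o,\bar o).$$
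So $\kappa$ is a function of $x$ plus a function of $x'$. If both were nonconstant, $\kappa$ would take at least three values. After exchanging $p$ and $p'$ if necessary, we therefore have $\sigma(y)=\rho(y_p)$.

Placing a quadruple in column $p$ shows that $\rho$ balances it. In particular $\rho(\bar o)=-\rho(o)$, so $\rho$ is nonconstant, even on $R_0$. This proves the claim. The entries at two positions can be chosen freely, so $p$ is determined by the values of $\sigma$ on words over $R_0$.

*Step 4: averaging.* For $e\in\mathcal Q$, let $R_e$ consist of $R_0$, the entries of $e$ and their twins. Let $K$ be a constant bounding $|\mathcal T(R_0)|$ and all $|\mathcal T(R_e)|$. Suppose that $\sigma$ leaves less than a fraction $\delta=\delta_1/(K(\omega+1))$ of $\mathcal T$ unbalanced.

Compose $\sigma$ with a uniform element of $\Gamma$. Each fixed tableau is then unbalanced with probability less than $\delta$. Consider the indicator that $\mathcal T(R_0)$ is not entirely balanced, plus the sum over the orbits of the fraction of $e$ for which $\mathcal T(R_e)$ is not entirely balanced. Its expectation is less than $\delta_1$. We may therefore assume that $\sigma$ balances $\mathcal T(R_0)$, and that it balances $\mathcal T(R_e)$ for more than a fraction $1-\delta_1$ of each orbit.

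Let $p$ be the position given by the claim for $R_0$. For each $x\in U$, fix a word with $x$ at position $p$ and all other entries in $R_0$. Let $\rho^*(x)$ be the value of $\sigma$ on that word. If $\sigma$ balances $\mathcal T(R_e)$, then the claim for $R_e$ yields the same position $p$, and its function is $\rho^*|_{R_e}$. So $\rho^*$ balances $e$.

Thus $\rho^*$ balances more than a fraction $1-\delta_1$ of every orbit, and $H$ is 3-colorable. ∎

**Proof of Theorem 3.1.** Take $\mathcal T$ from Theorem 6.1. Let $\mathcal G$ join two elements when they lie in a common quadruple. Since $\mathcal T$ is closed under reordering, every arc consists of the first two entries of some quadruple. So the group is arc-transitive, and a random pair in a random quadruple is a uniform edge.

A cut contains four of the six edges of a balanced quadruple, and at most three edges of an unbalanced one. The theorem follows with $\varepsilon_0=\delta/6$. ∎

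**Proof of Corollary 3.2.** Let $\mathcal G$ have degree $D$. A configuration cuts a fraction $2\mu_1-2\mu_2$ of the edges, which gives part (3).

For a large constant $b$ and $s\in[0,1]$, put $\theta(s)=(bs,-2b/D)$. The score of $x$ is $b|V|(s\mu_1(x)-\mu_2(x))$. At $s=1$ its maximum is $b|V|\,\mathrm{cut}(\mathcal G)/2$, and at $s=0$ its maximum is zero. Moreover, $A(\theta(s))$ exceeds the maximum by between $0$ and $|V|\ln2$. Taking $s=1$ gives parts (1) and (2).

The node marginal $m(s)$ is the derivative of the convex function $A(\theta(s))/(b|V|)$. It is therefore nondecreasing, and
$$\Big|\int_0^1m(s)\,ds-\tfrac12\mathrm{cut}(\mathcal G)\Big|\le\frac1b .$$
A Riemann sum using $b$ approximate marginals estimates $\mathrm{cut}(\mathcal G)/2$ within $\varepsilon+2/b$. For large $b$ and small $\varepsilon$, this decides the gap of Theorem 3.1 and gives part (4). ∎

**Proof of Theorem 3.3.** We adapt Håstad's long-code test [12]. Assume that $\varepsilon<1/2$ is rational. Put $\eta=\varepsilon/2$, and choose $N$ with $(1-\eta)^N<\varepsilon/2$.

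*The game.* Take $\mathcal T$ and its group $\Gamma$ from Theorem 6.1, and call the underlying 4-sets *clauses*. A referee picks a random clause and a random member of it. One player gives a balanced assignment to the clause, the other gives a value to the member, and they win if these agree. The value of the game is 1 if $H$ is 3-colorable, and at most $1-\delta/4$ otherwise.

Play $2R$ copies in parallel, exchanging the players' roles in the last $R$. By (F5), applied to the first $R$ copies, a constant $R$ makes the value less than $\varepsilon/N^2$ when $H$ is not 3-colorable. The group generated by $\Gamma^{2R}$ and the exchange of the two halves is transitive on the questions of both players together. It is also transitive on the question pairs $e=\{u,v\}$.

Let $\Sigma_u$ be the set of answers to $u$. For a question pair $e$, let $\pi_u,\pi_v$ map answers to the values, in $\{\pm1\}^{2R}$, of the chosen members.

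*The features.* Let $\mu_e$ be the distribution of
$$f=\psi\circ\pi_u+\nu\in\mathbb F_2^{\Sigma_u},\qquad g=(\psi+1)\circ\pi_v+\nu'\in\mathbb F_2^{\Sigma_v}.$$
Here $\psi:\{\pm1\}^{2R}\to\mathbb F_2$ is uniform, and the entries of $\nu,\nu'$ are independently 1 with probability $\eta$. Since $\psi+1$ is also uniform, the definition is symmetric in $u$ and $v$.

Fix a constant $t\ge32N^2/\varepsilon$ for which every $t\mu_e(f,g)$ is an even integer. A *list* for $e$ is a sequence $(f_w,g_w)_{w\le t}$ that contains each pair $(f,g)$ exactly $t\mu_e(f,g)$ times. Write $\mathbf f=(f_w)$ and $\mathbf g=(g_w)$; both are nonzero.

Give each question $u$ a linear oracle $\alpha_u$ on $(\mathbb F_2^{\Sigma_u})^t$. For each $e$ and each list, test that $\alpha_u(\mathbf f)+\alpha_v(\mathbf g)=1$. The Boolean version is a set of parity features of polynomial size. The group of the game, the group $\mathbb S_t$ and the translations together act transitively on the variables and on the features. In particular, all features arise equally often.

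*Completeness.* Let $\alpha_u$ evaluate the first component of its argument at the winning answer to $u$. A random test then passes with probability at least $1-2\eta=1-\varepsilon$.

*Soundness.* Suppose that more than a fraction $1/2+\varepsilon$ of the features can be satisfied. By Proposition 5.2, some linear oracles do at least as well. Define the *bias* of $e$ as twice its acceptance probability minus 1. Then at least a fraction $\varepsilon$ of the pairs $e$ have bias at least $\varepsilon$.

Write $\alpha_u(\mathbf f)=\sum_w\alpha_{u,w}(f_w)$, and identify each functional $\alpha_{u,w}$ with a subset of $\Sigma_u$. All multiplicities in a list are even. So adding one functional to all of $\alpha_{u,1},\dots,\alpha_{u,t}$ changes no answer. We may thus assume, for each $u$, that $\emptyset$ is a most frequent value of $\alpha_{u,w}$.

For $\alpha\subseteq\Sigma_u$ and $\beta\subseteq\Sigma_v$, put $\hat\mu(\alpha,\beta)=\mathbb E_{\mu_e}(-1)^{\alpha(f)+\beta(g)}$. Averaging over $\psi$ shows that this is zero unless every point of $\{\pm1\}^{2R}$ has equally many preimages, modulo 2, in $\alpha$ and in $\beta$. In that case
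$$\hat\mu(\alpha,\beta)=(-1)^{|\beta|}(1-2\eta)^{|\alpha|+|\beta|}.\tag{8.2}$$
Also, any $4N$ entries of a random list are within total variation distance $8N^2/t\le\varepsilon/4$ of independent samples from $\mu_e$.

Fix $e$ with bias at least $\varepsilon$. We first show that fewer than $2N$ of the sets $\alpha_{u,w}$ are nonempty. Suppose not. Then there are $N$ disjoint pairs $\{w,w'\}$ with $\alpha_{u,w}\ne\alpha_{u,w'}$. Indeed, a maximal family of fewer such pairs would leave more than $t-2N$ indices with one common value, and $\emptyset$ is at least as frequent as that value.

Swapping the list entries $s_w,s_{w'}$ at such a pair changes the tested parity by $\gamma(s_w)+\gamma(s_{w'})$, where
$$\gamma=(\alpha_{u,w}+\alpha_{u,w'},\ \alpha_{v,w}+\alpha_{v,w'})\ne0.$$
For independent entries, this change is zero with probability $(1+\hat\mu(\gamma)^2)/2\le1-\eta$. Averaging over all $2^N$ combinations of swaps cancels the contribution of a list unless all $N$ changes are zero. So the bias is at most $(1-\eta)^N+\varepsilon/4<\varepsilon$, a contradiction. The same argument applies to $v$.

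The test thus depends on fewer than $4N$ list entries, and comparison with independent samples gives
$$\prod_w\hat\mu(\alpha_{u,w},\alpha_{v,w})\le-\varepsilon/2 .$$
By (8.2), $\sum_w(|\alpha_{u,w}|+|\alpha_{v,w}|)<N$. Moreover, no factor is zero, and some $|\alpha_{v,w}|$ is odd. For that $w$, some point has an odd number of preimages in both $\alpha_{u,w}$ and $\alpha_{v,w}$. These two sets therefore contain a winning pair of answers.

Let each player answer a question $u$ with a random element of $\bigcup_w\alpha_{u,w}$, or arbitrarily if this set is empty. They win with probability at least $\varepsilon/N^2$. Hence $H$ is 3-colorable. ∎
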